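# Asymptotically optimal strata for Monte Carlo quadrature of planar random fields: a honeycomb theorem for $1\le\alpha<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stratified Monte Carlo quadrature, with one observation per stratum, for random fields on the unit square. The strata may be arbitrary measurable sets. For $1\le\alpha<2$ we prove that the sum over the strata of $\iint|s-t|^\alpha\,ds\,dt$ is at least its value for the same number of equal regular hexagons of the same total area. The inequality holds for every number of strata and has a stability term. We apply it to one-component locally stationary fields with such an exponent and with positive incremental variance. For these fields we find the exact asymptotics of the smallest mean squared error, and we show that almost all strata of every asymptotically optimal design are close to regular hexagons of explicit sizes. The range of exponents includes the Lévy Brownian field and fields with exponential covariance.

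## 1 Introduction

Suppose that the integral of a random field $X(t)$, $t\in[0,1]^2$, is to be estimated from $N$ observations. A stratified Monte Carlo quadrature (sMCQ), which goes back to Haber (1966), divides the square into $N$ strata and samples one uniform point in each. Abramowicz and Seleznjev (2011) found the asymptotic mean squared error for locally stationary fields when the strata form a rectangular grid. They also optimized the grid along one-dimensional components. This leaves the underlying design question: which partition is best, and what error does it give?

We answer this question in the plane for one-component fields with exponent $1\le\alpha<2$. The error is governed by the nonlocal energy $\sum_i\iint_{D_i\times D_i}|s-t|^\alpha\,ds\,dt$, and our main result is a honeycomb theorem for it. The strata need not be convex, connected, periodic or of equal area. For $\alpha=1$ the theorem also gives the asymptotic solution of continuous min-sum clustering with Euclidean distances on a square.

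The shape of planar strata and sampling nets is discussed in Matérn (1960) and Dalenius et al. (1961), where regular patterns are compared. Non-rectangular partitions for jittered sampling are studied in Kiderlen and Pausinger (2021). Hexagons are known to be optimal for moments about centres (Fejes Tóth, 1972; see Gruber, 2001, for stability) and for perimeter (Hales, 2001). The same holds for certain transport energies (Bourne et al., 2014; Bourne and Cristoferi, 2021) and for minimax spectral partitions (Zhang, 2026). Bucur et al. (2018) treat convex partitions for a class of functionals. The closest work on pair interactions is that of Cesaroni et al. (2023, 2025). They expect the honeycomb to be optimal for nonlocal perimeters, and prove this among convex polygons that tile by translations. Pair interactions of a single polygon are studied in Bogosel et al. (2024). We know of no earlier honeycomb theorem for the energy above, with $\alpha<2$, among arbitrary partitions.

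The rest of this section fixes the notation. Section 2 states the results, Section 3 gives two examples, and Section 4 contains the proofs.

### 1.1 Basic notation

Let $X$ be a measurable, quadratic mean continuous field on $\mathcal D=[0,1]^2$, and put $d_X(s,t)=\mathrm E(X(s)-X(t))^2$. We write $X\in\mathcal B_2^\alpha(\mathcal D,c(\cdot))$ and call $X$ *locally stationary* if $c$ is positive and continuous and
$$d_X(t+s,t)/(c(t)|s|^\alpha)\to1\quad\text{as }s\to0,\text{ uniformly in }t.$$

Let $\mathcal P=(D_1,\dots,D_N)$ be a measurable partition of $\mathcal D$; empty strata are allowed. The sMCQ is $\sum_i|D_i|X(\xi_i)$, where $\xi_i$ is uniform in $D_i$ and the $\xi_i$ are independent of each other and of $X$. Conditioning on $X$ gives the mean squared error
$$e^2(X,\mathcal P)=\frac12\sum_{i=1}^N\iint_{D_i\times D_i}d_X(s,t)\,ds\,dt. \tag{1}$$

Put $\mathcal E_\alpha(D)=\frac12\iint_{D\times D}|s-t|^\alpha ds\,dt$, and let $v_\alpha$ be its value for a regular hexagon of unit area. The deviation of $D$ from the regular hexagons $H'$ of area $m$ is
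$$\Delta_m(D)=\min\Big\{1,\ \inf_{H'}\big(|D\,\triangle\, H'|/m\big)^2\Big\}.$$

## 2 Results

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. Let $1\le\alpha<2$, and let $\Pi$ be a convex polygon with at most six sides. For every $N\ge1$ and every measurable partition $D_1,\dots,D_N$ of $\Pi$, with $m=|\Pi|/N$,*
$$\sum_{i=1}^N\mathcal E_\alpha(D_i)\ \ge\ v_\alpha\,m^{2+\alpha/2}\Big(N+\gamma\sum_{i=1}^N\Delta_m(D_i)\Big).$$

Hexagonal tilings show that $v_\alpha$ is the best constant as $N\to\infty$. For a fractional Brownian field with $1\le\alpha<2$, we get $e^2(X,\mathcal P)\ge v_\alpha N^{-1-\alpha/2}$ for every $N$ and every $\mathcal P$.

For a locally stationary field define
$$Z=\int_{\mathcal D}c(t)^{2/(4+\alpha)}dt,\qquad h(t)=c(t)^{2/(4+\alpha)}/Z .$$

**Theorem 2.** *Let $X\in\mathcal B_2^\alpha(\mathcal D,c(\cdot))$, $1\le\alpha<2$, and let $d_X(s,t)>0$ for $s\ne t$. Then*
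$$\lim_{N\to\infty}N^{1+\alpha/2}\inf_{\mathcal P}e^2(X,\mathcal P)=v_\alpha Z^{2+\alpha/2},$$
*where the infimum is over all measurable partitions into $N$ strata.*

Call a sequence of partitions *asymptotically optimal* if it attains this limit. The proof builds such a sequence from patches of regular hexagons with local density $Nh(t)$. The next theorem is a converse.

**Theorem 3.** *Under the assumptions of Theorem 2, consider an asymptotically optimal sequence of partitions. For every $\delta>0$, all but $o(N)$ strata $D_i$ satisfy $|D_i\triangle H_i|\le\delta/N$, where $H_i$ is a regular hexagon of area $1/(Nh(t_i))$ and $t_i\in D_i$.*

**Remark 1.** The positivity of $d_X$ excludes, for example, periodic fields, for which disconnected strata can do better. The range $0<\alpha<1$ is not covered. Our proof uses the convexity of $|x|^\alpha$, and its numerical margins are small at $\alpha=1$. Multicomponent fields and higher dimensions are not covered either.

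## 3 Numerical examples

The mean distance between two points of a unit-area cell is about $0.5126$ for the regular hexagon and $0.5214$ for the square (Matérn, 1960).

**Example 1.** For the Lévy Brownian field, the square grid has error $0.2607\,N^{-3/2}$. By Theorem 1, no partition goes below $v_1N^{-3/2}$, where $v_1\approx0.2563$. So no change in the shape of the strata can save more than about $1.7\%$.

**Example 2.** Let $X(t)=Y(t)/(t_1+0.1)$, where $Y$ is centred with covariance $e^{-|s-t|}$. Then $\alpha=1$, $c(t)=2(t_1+0.1)^{-2}$, and $h(t)$ is proportional to $(t_1+0.1)^{-4/5}$. The asymptotic constant is about $4.74$ for the uniform square grid. The smallest constant over all partitions is about $2.69$.

## 4 Proofs

We bound the energy of each stratum from below by the integral of a cost function over it (Lemma 5), and then integrate the smallest of these costs (Lemma 6). The cost must depend on direction, since the bound has to be exact for the hexagon. Its angular part is fitted to the Voronoi cell of the stratum's centre, so that neighbouring costs agree on common sides.

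The decomposition into triangles and the use of Euler's formula follow Fejes Tóth (1972). A one-cell inequality whose extra terms cancel in the sum is the strategy of Hales (2001). We use two results from Fejes Tóth (1972), both for a convex polygon $\Pi$ with at most six sides.

* **(F1)** The polygons in a dissection of $\Pi$ into $n$ convex polygons have at most $6n$ sides in total.
* **(F2)** If $e$ is nondecreasing, then $\int_\Pi e(\min_{i\le n}|x-y_i|)\,dx\ge n\int_{H'}e(|x|)\,dx$ for any points $y_i$. Here $H'$ is a regular hexagon of area $|\Pi|/n$ centred at $0$.

### 4.1 The hexagon and the cost function

Throughout, $\varepsilon=\alpha-1$, $k(x)=|x|^\alpha/\alpha$ and $E(g)=\iint k(x-y)g(x)g(y)\,dx\,dy$. Sets are identified with their indicators, and $(r,\theta)$ are polar coordinates. The constants $\gamma,C>0$ may change from line to line; until the proof of Theorem 2 they are absolute.

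Let $B$ and $B_*$ be the discs of radii $1$ and $1.46$ about $0$. Let $H$ be a regular hexagon of area $\pi$ centred at $0$, in any orientation. Its inradius $a$, its circumradius $b$, and the mean $\mu$ of $r^2$ over $\partial H$ satisfy
$$a^2=\frac{\pi}{2\sqrt3}\approx0.90690,\qquad b^2=\tfrac43a^2\approx1.20920,\qquad \mu=\tfrac{10}9a^2\approx1.007666 .$$
Half a side of $H$ is given by $r^2=\eta_0(p):=a^2\sec^2(\pi p/6)$, $0\le p\le1$. We have $\int\eta_0=1$, $\int\eta_0^2=\mu$ and $\eta_0'\le0.7311$. The function $\eta_0'(p)/p$ is increasing.

Let $U=k*H$. Define $f(r)$ as the value of $2U$ at distance $r$ from $0$, taken

* on the ray through the midpoint of a side, for $r\le a$;
* on $\partial H$, for $a\le r\le b$;
* on the ray through a vertex, for $r\ge b$.

Put $A=2.48$.

**Lemma 1.** *We have $2U\le f$ in $H$ and $2U\ge f$ outside $H$. Moreover, $df/d(r^2)\ge A$ for $r<b$, $df/d(r^2)\le\pi$ for $a<r<b$, and $f'(r)\ge2Ab$ for $r>b$.*

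*Proof.* The function $|x|^\alpha$ is a positive multiple of
$$\int_0^\infty\Big(1-\frac{u}{u+|x|^2}\Big)u^{\alpha/2-1}du .\tag{2}$$
For fixed $|x|$ and $|y|$, the function $(u+|x-y|^2)^{-1}$ is a positive multiple of a Poisson kernel in the angle. Measure $\theta$ from a vertex. On each circle, $H$ is a symmetric decreasing function of $6\theta$, and so is its Poisson integral. Hence $U$ increases from the direction of a vertex to that of a midpoint. This proves the first claim.

Choose axes so that $H=\{|y_2|\le l(y_1)\}$. With $u=x_1-y_1$ and $\psi(y)=y(u^2+y^2)^{\alpha/2-1}$,
$$\frac{\partial_2U(x_1,s)}s=\int\frac1s\int_0^s[\psi(l+v)+\psi(l-v)]\,dv\,dy_1 .$$
Along a side, or along a symmetry axis, the left side equals $df/d(r^2)$. Since $\psi'$ is even and decreases in $|y|$, the right side decreases in $s$.

On a side it is therefore at most $2\int\psi(l)\,dy_1$. This integral is convex in $\alpha$. It equals $\pi$ at $\alpha=2$ and is at most $2b\,\mathrm{arsinh}\sqrt3<\pi$ at $\alpha=1$.

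For the lower bound it suffices to check $|\nabla U|/r\ge A$ at a vertex and at a midpoint. Use $\nabla U(x)=-\int_{\partial H}k(x-y)n(y)\,dy$, with $n$ the outer normal, and Jensen's inequality on each side. At a vertex,
$$\frac{|\nabla U|}b\ge\frac{\sqrt3}\alpha\Big[\Big(\frac{\sqrt{13}\,b}2\Big)^\alpha-\frac{b^\alpha}{\alpha+1}\Big]\ge\frac{\sqrt3}\alpha(1.432+1.5\varepsilon)>A .$$
Here the first term is bounded by its tangent at $\alpha=1$ and the second by its chord. At a midpoint,
$$\frac{|\nabla U|}a\ge\frac2{\sqrt3\,\alpha}\Big[(2a)^\alpha+(\sqrt3a)^\alpha-\mu^{\alpha/2}-\frac{(b/2)^\alpha}{\alpha+1}\Big]\ge\frac{2(2.27+2.05\varepsilon)}{\sqrt3\,\alpha}>A .$$
The last claim follows from the convexity of $U$. ∎

Let $\hat r=\min(\max(r,a),b)$ and $e(r)=f(\hat r)-A\hat r^2$. By Lemma 1, $e$ is nondecreasing and
$$f\le e+Ar^2\quad(r\le b),\qquad f\ge e+A\big(r^2-(r-b)_+^2\big)\quad(r\ge a).\tag{3}$$
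Let $\bar f$ and $\bar e=\bar f-A\mu$ be the means of $f$ and $e$ over $\partial H$. Lemma 1 also gives $-0.0667\le e-\bar e\le0.1334$.

A *profile* is a division of the circle into finitely many oriented arcs of lengths $x_j\pi/6$ with $x_j\le3$. Thus $\sum x_j=12$. Put $\eta(\theta)=\eta_0(p)$, where $p\in[0,1]$ is the relative position of $\theta$ in its arc, and let $R=\{r^2<\eta(\theta)\}$. Twelve equal arcs with alternating orientations give $R=H$. The *cost* of a profile is
$$\phi=e(r)+A\,\tau(r^2+\eta(\theta)),\qquad \tau(z)=\min\{\max(z/2,\,0.8),\,1.22\}.$$

The integral over $R$ of a function of $(r,\eta)$ does not depend on the profile. In particular, direct integration gives
$$\int_R\big(\mu-\tau(r^2+\eta)\big)=0.16\pi.\tag{4}$$
Define
$$C_*=\pi\bar f-E(H),\qquad C_0=\int_R\phi-E(H),\qquad\Lambda=f(b)+0.03 .$$
Differentiating $E(tH)$ at $t=1$ gives $2\pi\bar f=(4+\alpha)E(H)$. Also $E(H)\ge\pi^2\mu(2b)^{\alpha-2}/\alpha>2.2$. Hence
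$$C_*=\tfrac{2+\alpha}2E(H),\quad 0.26\pi\le C_*-C_0\le0.464\pi,\quad C_0>0,\quad \phi+0.003\le\Lambda\le\bar f+0.664.\tag{5}$$

Finally, we measure how irregular a profile is. Put $\xi(x)=(x-1)^2(x+2)$, $T=\sum\xi(x_j)$ and $W=\sum x_j^3$. For every profile let
$$\Xi_2=0.0015+0.000125\,(W-18)_+ .$$
If the profile has twelve alternating arcs and $T\le0.8$, let $\Xi_1=0.00207\,T$. Let $\Xi$ be the smaller of those values that are defined.

### 4.2 The quadratic remainder

Write $g_j(r)$ for the $j$-th angular Fourier coefficient of $g$, regarded also as a radial function on the plane. Define
$$\omega(r,\rho)=\tfrac{32}{75}\sqrt r\,|r^{5/2}-\rho^{5/2}|,\qquad \nu(r)=\big(\tfrac{3\pi}{16}(1+r^2)\big)^{1/2},\qquad\chi=|r-1|\,\nu^\varepsilon .$$
On $B_*$ we have $0.589\le\nu^2\le1.845$. Therefore
$$(1-\varepsilon)(r-1)^2\le\chi^2,\qquad 0.849\cdot1.845^\varepsilon+0.796(1-\varepsilon)\le1.645,\qquad\int_{B_*}\chi\le2.06 .\tag{6}$$
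The last bound follows by Hölder's inequality from $\int_{B_*}|r-1|\le1.916$ and $\int_{B_*}|r-1|\nu^2\le2.205$.

A *density* is a measurable function with values in $[0,1]$.

**Lemma 2.** *There is a rotation-invariant Hilbert seminorm $\|\cdot\|$ on bounded functions supported in $B_*$ with the following properties.*

*(i) If $\int xg=0$, then $-E(g)\le\|g\|^2+0.849\big(\int\chi|g_0|\big)^2$.*

*(ii) If $g=u-\{r<\rho(\theta)\}$ for a density $u$, then*
$$\|g\|^2\le(1-0.62\varepsilon)\int|g|\,\omega(r,\rho)+0.796(1-\varepsilon)\Big(\int|r-1||g_1|\Big)^2 .$$

*(iii) If $g=\partial_\theta G$ is supported in $a\le r\le b$, then $\|g\|\le\sqrt{32/15}\int_a^b\|G(r,\cdot)\|_{L^2(0,2\pi)}\,r^{3/2}dr$.*

*Proof.* Let $K_j(r,s)=-\int_0^{2\pi}k(r-se^{it})\cos jt\,dt$. For a kernel $K$ write $K[w]=\iint K(r,s)w(r)\overline{w(s)}\,rs\,dr\,ds$. Then $-E(g)=2\pi\sum_jK_{|j|}[g_j]$.

*Modes $j\ge1$.* We diagonalize as in Yafaev (1999). For $g$ of integral zero, $-E(g)$ is a positive multiple of $\int|\hat g(\zeta)|^2|\zeta|^{-2-\alpha}d\zeta$. The Mellin transform of the Bessel function $J_j$ then shows that $K_j[w]$ is a positive multiple, independent of $j$, of
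$$\int_{\mathbb R}\left|\frac{\Gamma\big((j-\alpha/2+iy)/2\big)}{\Gamma\big((j+2+\alpha/2+iy)/2\big)}\right|^2\Big|\int w(r)r^{1+\alpha/2-iy}dr\Big|^2dy .$$
The multiplier decreases in $j$. Indeed, the digamma function satisfies $\operatorname{Re}\psi(z+1)\ge\operatorname{Re}\psi(z)$ for $\operatorname{Re}z>0$. Also $\operatorname{Re}\psi'\ge0$ for $\operatorname{Re}z\ge1/2$, by the reflection formula and the minimum principle. Thus $K_1\ge K_2\ge\dots\ge0$ as quadratic forms. By (2), $K_2$ is also nonnegative pointwise.

Put $\lambda_j=K_j(1,1)$ and $s_t=2\sin(t/2)$. The Fourier coefficients of $s_t^\alpha$ satisfy
$$\lambda_{j+1}=\frac{2j-\alpha}{2j+2+\alpha}\lambda_j\quad(j\ge0),\qquad\lambda_1=\int_0^{2\pi}s_t^{\alpha-2}\sin^2t\,dt .$$
The last integral is convex in $\alpha$, with endpoint values $8/3$ and $\pi$. So $\lambda_1\le\frac8{15}(4+\alpha)$ and $\lambda_2\le\frac8{15}(1-\varepsilon)$. Moreover, $j^2\lambda_j$ decreases for $j\ge2$. For $r,s\le1.46$, Cauchy–Schwarz gives
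$$0\le K_2(r,s)\le\lambda_2(rs)^{\alpha/2}\le\tfrac8{15}(1-0.62\varepsilon)\sqrt{rs}.\tag{7}$$

*Mode 1.* Let $L=K_1-K_2$ and
$$L^\circ(r,s)=L(r,s)-rL(1,s)-sL(r,1)+rsL(1,1).$$
Both kernels are positive semidefinite, and $L[g_1]=L^\circ[g_1]$ when $\int xg=0$.

Write $L(r,s)=(rs)^{\alpha/2}\ell(\log(r/s))$. The function $\ell$ is positive definite, with
$$\ell(0)=\lambda_1\frac{2+2\alpha}{4+\alpha},\qquad-\ell''(0)=\int s_t^{\alpha-2}(\cos t-\cos2t)\,dt=\frac{\lambda_1(2-\alpha)}2 .$$
Hence
$$L^\circ(r,r)\le\ell(0)(r^{\alpha/2}-r)^2-\ell''(0)\,r^{1+\alpha/2}\log^2r .$$
Use $r\log^2r\le(r-1)^2$ and $|r^{\alpha/2}-r|\le\frac{1-\varepsilon}2\max(1,\sqrt r)|r-1|$. For $r\le1.5$ these give
$$\frac{L^\circ(r,r)}{(1-\varepsilon)(r-1)^2}\le0.4(2+\varepsilon)(1-\varepsilon)+\tfrac4{15}(5+\varepsilon)(1.225+0.275\varepsilon)\le2.5.\tag{8}$$

*Mode 0.* The kernel $M=K_2-K_0$ equals $\int k(r-se^{it})\,2\sin^2t\,dt$. It is a multiple of the spherical mean of $|x-y|^\alpha$ in $\mathbb R^4$, so it is conditionally negative definite (Schoenberg, 1938). It thus has at most one positive direction. Since $M(1,1)>0$, the kernel
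$$M^\circ(r,s)=M(r,1)M(s,1)/M(1,1)-M(r,s)$$
is positive semidefinite, and $-M\le M^\circ$ as forms.

We have $|r-e^{it}|^2=rs_t^2+(r-1)^2$. Apply in turn Cauchy–Schwarz, the concavity of $y^\varepsilon$, and Hölder's inequality:
$$\begin{aligned}M^\circ(r,r)&\le\frac1\alpha\int\big(|r-e^{it}|^{2\alpha}-(rs_t^2)^\alpha\big)s_t^{-\alpha}\,2\sin^2t\,dt\\&\le(r-1)^2\int\big(rs_t^2+\tfrac12(r-1)^2\big)^\varepsilon s_t^{-\alpha}\,2\sin^2t\,dt\\&\le(r-1)^2\big(\tfrac{16}3\big)^{1-\varepsilon}\big(\pi(1+r^2)\big)^\varepsilon=\tfrac{16}3\chi^2 .\end{aligned}$$

*The seminorm.* Set
$$\|g\|^2=2\pi\sum_jK_{\max(|j|,2)}[g_j]+4\pi L^\circ[g_1].$$
Then (i) follows from the bound on $M^\circ$, since $8/(3\pi)<0.849$.

For (ii), Parseval's identity bounds the sum by $\int K_2[g(\cdot,\theta)]\,d\theta$. On each ray, (7) gives
$$K_2[g]\le K_2[g_+]+K_2[g_-]\le\tfrac8{15}(1-0.62\varepsilon)\sum_\pm\Big(\int g_\pm r^{3/2}dr\Big)^2 .$$
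Since $g_\pm\le1$, each square is at most $2\int g_\pm r^{3/2}\big|\int_\rho^rs^{3/2}ds\big|\,dr$. This gives the first term of (ii), and (8) gives the second.

For (iii), apply Minkowski's inequality in $r$. On the circle of radius $r\in[a,b]$, the diagonal value of the kernel of mode $j\ne0$ is at most $32r/(15j^2)$. ∎

**Lemma 3.** *For each profile there are $q,q'\ge0$ with*
$$2.6q+q'+2.4(q-0.0016)_+\le0.99A\Xi$$
*such that, for every density $u$ on $B_*$,*
$$\min_H\|u-H\|^2\le\big(\|u-R\|+\sqrt q\big)^2+q' .$$
*The minimum is over the orientations of $H$.*

*Proof.* On $a\le r\le b$ use the variable $p$ given by $r^2=\eta_0(p)$. The power series of $\sec^{5/2}y\,\tan y$ has nonnegative coefficients, so
$$r^{3/2}dr\le0.24264\,p\,(1+0.4341p^2+0.146p^4)\,dp .$$
Beta integrals now give
$$\int p(1-p)\,r^{3/2}dr\le0.02437,\qquad\int\sqrt{p(1-p)}\,r^{3/2}dr\le0.0585.\tag{9}$$

Let $\bar H$ be the rotational average of $H$. On the circle with parameter $p$, the function $R-\bar H$ has mean zero on each arc. Let $G$ be its primitive that vanishes at the ends of the arcs. On an arc of length $w$, $|G|$ is a tent of height $wp(1-p)$.

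*The value $\Xi_2$.* Lemma 2(iii) and (9) give
$$\|R-\bar H\|^2\le\tfrac{32}{45}(\pi/6)^3(0.02437)^2\,W\le6.1\cdot10^{-5}\,W .$$
The average of $\|u-H\|^2$ over orientations is $\|u-\bar H\|^2+\|H-\bar H\|^2$. So $q=6.1\cdot10^{-5}W$ and $q'=12\cdot6.1\cdot10^{-5}$ work.

*The value $\Xi_1$.* Choose the origin of $\theta$ so that the ends of the arcs are $j\pi/6+s_j$ with $\sum s_j=0$. Let the even ends be those with $p=0$, and let $H$ be the hexagon with ends $j\pi/6$. Let $G_t$ be the primitive for the profile with ends $j\pi/6+ts_j$. Put $y_+=\max(x_j-1)$ and $y_-=\max(1-x_j)$.

Around an even end, $|\partial_tG_t|=(1-p)|s_j|$ on a fraction $p$ of each adjacent arc. Around an odd end it equals $p|s_j|$ on a fraction $1-p$. The discrete Fourier transform gives
$$\sum_{j\text{ even}}s_j^2\le2\sum_j(s_{j+1}-s_j)^2,$$
and likewise for odd $j$. Indeed, the frequencies $n$ and $n+6$, for $1\le n\le5$, contribute the factor $1/(2\sin^2(\pi n/6))\le2$, and frequency $6$ contributes $1/8$. Hence
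$$\|\partial_tG_t\|_{L^2}^2\le4p(1-p)(\pi/6)^3(1+ty_+)\sum(x_j-1)^2 .$$
Lemma 2(iii) and (9) yield
$$\|R-H\|^2\le0.0042\,\frac{1+y_+/2}{3-y_-}\,T .$$

Since $T\le0.8$, we have $y_-\le0.575$ and $y_+^2+y_-^2\le0.33$. By Cauchy–Schwarz, $y_+/2+0.465y_-\le0.395$, so the fraction is at most $0.465$. Take $q=0.001953\,T<0.0016$ and $q'=0$. ∎

### 4.3 An inequality for one stratum

For $a\le\rho\le b$ and $r\le1.46$ put
$$\sigma(r,\rho)=A\,\big|r^2-(r-b)_+^2-\tau(r^2+\rho^2)\big| .$$

**Lemma 4.** *The expression inside the modulus has the sign of $r-\rho$. Moreover:*

*(a) $\sigma\ge1.163|r^2-\rho^2|$ and $\omega\le0.537\sigma$.*

*(b) $|r-1|\le\sigma-\omega+|\rho-1|$.*

*(c) For $\rho=1$, $\int_{B_*}\big(2\chi+(1-0.62\varepsilon)\omega-\sigma\big)_+\le0.3$.*

*Proof.* (a) By concavity, $\omega\le\frac8{15}\sqrt r\,\big(\frac{r^2+\rho^2}2\big)^{1/4}|r^2-\rho^2|$. We distinguish three cases, each of which also gives the sign.

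* Let $r\le\rho$. Then $\sigma\ge1.24|r^2-\rho^2|$ and $\omega\le0.587|r^2-\rho^2|$.
* Let $r>\rho$ and $r^2+\rho^2\le2.44$. Then $r\le1.2382$ and $\omega\le0.624(r^2-\rho^2)$. Also $(r-b)_+^2\le0.031(r^2-\rho^2)$. For $r\le1.11$ this follows from $\rho\le b$. For $r\ge1.11$, use $r^2-\rho^2\ge2r^2-2.44$ and check the endpoints.
* Let $r^2+\rho^2\ge2.44$. Then $\sigma$ does not depend on $\rho$. Decreasing $\rho$ leads to the previous case or to $\rho=a$. For $\rho=a$, $\sigma$ is linear in $r$, while $\omega$ and $r^2$ are convex. It remains to check $r=1.46$, where $\sigma>1.93$, $\omega<0.88$ and $r^2-a^2<1.23$.

(b) For $r\ge0.6$, the bounds above give $\sigma-\omega\ge|r-\rho|$. For $r\le0.6$, we have $\sigma-\omega\ge A(0.8-r^2)-0.42\ge1-r$.

(c) First, $2(\nu-1)|r-1|\le0.62\,\omega$. This is trivial for $r\le0.83$, and otherwise follows from $\omega\ge\frac8{15}\min(r,1)|r^2-1|$. Since $\nu^\varepsilon-1\le\varepsilon(\nu-1)$, it suffices to integrate the positive part of $d(r)=2|r-1|+\omega-\sigma$.

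The function $d$ is convex on $[1,1.2]$ and on $[1.2,1.46]$. We have $d(1)=0$, $d(1.2)<0.15$, $d(1.3)<0$ and $d(1.46)<0$. Hence $\int_1^{1.46}d_+\,r\,dr\le0.0263$.

For $r\le1$ use $\sqrt r\le(1+r)/2$. On $[\sqrt{0.6},1]$ this gives $d\le0.6(1-r)$. On $[0,\sqrt{0.6}]$ it gives
$$d\le\tfrac{86}{375}-\tfrac{134}{75}r+2.48r^2-\tfrac{32}{75}r^3 .$$
This polynomial is convex there. It is below $0.23$ at $0$, negative at $0.2$ and $0.65$, and below $0.136$ at $\sqrt{0.6}$. Hence $\int_0^1d_+\,r\,dr\le0.0208$. Finally, $2\pi(0.0263+0.0208)<0.3$. ∎

**Lemma 5.** *Let $u$ be a density on $B_*$ with $\int xu=0$. For every profile,*
$$E(u)+C_0+A\Xi-\int u\phi\ \ge\ \gamma\min_H\|u-H\|_{L^1}^2 .$$

*Proof.* Put $\rho=\sqrt\eta$, $Y=\int|u-R|\,\sigma(r,\rho)$ and $Q=\min_H(-E(u-H))$. Expand
$$E(u)=E(H)+2\int(u-H)U+E(u-H).$$
Lemma 1 gives $(u-H)(2U-f)\ge0$, and (3) gives $(u-R)(f-\phi)\ge|u-R|\sigma$. Since $\int_Rf=\int_Hf$,
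$$E(u)+C_0-\int u\phi\ge Y-Q .$$
We shall prove that
$$Q\le0.998Y+0.99A\Xi\qquad\text{or}\qquad Q\le Y-0.002.\tag{10}$$

This is enough. On each ray,
$$\int|u-R||r^2-\rho^2|\,r\,dr\ge\frac12\Big(\int|u-R|\,r\,dr\Big)^2,\tag{11}$$
so $\|u-R\|_{L^1}^2\le CY$. Also $\min_H\|R-H\|_{L^1}^2\le C\Xi$, and $\|u-H\|_{L^1}\le C$.

Let $J_B=\int|u-B||r-1|$. For every profile,
$$\int_{R\triangle B}|r^2-\eta|=\int_{R\triangle B}|r^2-1|=\tfrac\pi2(\mu-1),\qquad\int_{R\triangle B}|r-1|\le0.0062,\qquad\int_{R\triangle B}\chi\le0.008 .$$

*Case 1: $J_B\le0.173$.* Put
$$\Omega=\int|u-R|\,\omega(r,\rho),\qquad S=Y-\Omega,\qquad J=\int|u-R||r-1|\le0.18 .$$
Lemma 4(a) gives $\Omega\le1.16S$ and $\sigma-\omega\ge0.538|r^2-\rho^2|$. Also $\int(\rho-1)^2d\theta\le2\pi(\mu-1)/(1+a)^2\le0.01264$. Lemma 4(b), (11) and Cauchy–Schwarz now give
$$J\le S+0.217\sqrt S .$$

The functions $u-H$ and $u-R$ have the same zeroth mode. By Lemmas 2 and 3 and (6), for every $\lambda>0$,
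$$Q\le(1+1/\lambda)(\Omega+1.645J^2)+(1+\lambda)q+q' .$$
For $S\le0.01$ take $\lambda=1.6$. Then
$$Q-\Omega-0.99A\Xi\le\big(0.725+2.674\cdot0.317^2\big)S\le0.994S .$$
For $S\ge0.01$ take $\lambda=4$. Then
$$Q-\Omega-0.99A\Xi\le0.29S+2.057J^2+0.00384\le0.95S .$$
To check the last step for $0.01\le S\le0.11$, insert $J\le S+0.217\sqrt S$ and divide by $S$. The result is convex in $\sqrt S$, with endpoint values below $0.89$ and $0.95$. For $S\ge0.11$ use $J\le0.18$. Since $S\ge0.463Y$, the first alternative in (10) holds.

*Case 2: $J_B\ge0.173$.* We compare $u$ with the disc. Put $Y_B=\int|u-B|\,\sigma(r,1)$ and $\Omega_B=\int|u-B|\,\omega(r,1)$.

Write $Y$ as the integral of $u-R$ against the signed expression defining $\sigma$. Replacing $R$ by $B$ in the factor $u-R$ decreases this integral. Hence
$$Y\ge Y_B-A\int(u-B)\big(\tau(r^2+\eta)-\tau(r^2+1)\big).$$
Maximize the last integral over $u$ on each ray. The ray contributes at most
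$$\tfrac12\big[0.22(\eta-1)_++0.2(1-\eta)_+-\tfrac14(\eta-1)^2\big].$$
We have $\int(\eta_0-1)_+=\int(1-\eta_0)_+=\frac6\pi\big(\arccos a-a\sqrt{1-a^2}\big)\le0.03724$. Therefore
$$Y\ge Y_B-0.107.\tag{12}$$

Next, apply Lemma 2 to $u-H$ and average over orientations. Let $\rho_H$ be the radial function of $H$. The integral in Lemma 2(ii) equals
$$\tfrac{32}{75}\int(u-B)\big(r^3-\sqrt r\,\rho_H^{5/2}\big)+\int_{H\triangle B}\omega(r,\rho_H).$$
The mean of $\rho_H^{5/2}$ lies in $[1,\mu^{1/4}]$. So the average of this expression is at most $\Omega_B+0.0022+0.0071<\Omega_B+0.01$. Also, $u-H$ and $u-B$ have the same first mode.

Suppose that $J_B\le0.4$. By (6),
$$Q\le\Omega_B+0.01+1.645(J_B+0.007)^2 .$$
By Lemma 4(b) and (12), $Y\ge\Omega_B+J_B-0.107$. The resulting lower bound for $Y-Q$ is concave in $J_B$. It exceeds $0.002$ at $0.173$ and at $0.4$.

Suppose that $J_B\ge0.4$. Then $J:=\int|u-B|\chi$ lies in $[0.3,2.06]$. Let $m(r)$ be the mean of $|u-B|$ over the circle of radius $r$. The function $u-B$ has constant sign on that circle, so its first mode satisfies $|g_1|\le m$ and $2|g_1|^2\le m(1-m)$. Lemma 2, Lemma 4(c), (6), (12) and Cauchy–Schwarz give
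$$Y-Q\ge2J-0.417-0.849(J+0.008)^2-\min\{0.796J^2,\ 0.398J(2.06-J)\}.$$
Use the first entry of the minimum on $[0.3,0.7]$ and the second on $[0.7,2.06]$. Both bounds are concave and exceed $0.03$ at the endpoints. So the second alternative in (10) holds throughout Case 2. ∎

### 4.4 An inequality for Voronoi diagrams

**Lemma 6.** *Let $y_1,\dots,y_n$ be distinct interior points of a convex polygon $\Pi$ with at most six sides. There are profiles $\eta_i$ such that the functions $\tau_i(x)=\tau\big(|x-y_i|^2+\eta_i(\arg(x-y_i))\big)$ satisfy*
$$\int_\Pi\big(\min_i\tau_i-\mu\big)\ge\sum_i\big(\Xi(\eta_i)-0.16\pi\big).$$

*Proof.* *Step 1: flags.* Let $V_i\subset\Pi$ be the Voronoi cells. Join $y_i$ to the vertices of $V_i$. If the foot of the perpendicular from $y_i$ to a side lies in the interior of that side, split the triangle along the perpendicular into two *paired flags*. Otherwise call the whole triangle a *single flag*.

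In angles measured from the perpendicular, a flag has the form
$$\{\beta'\le\theta\le\beta,\ r\le\rho(\theta)=d\sec\theta\},\qquad0\le\beta'<\beta<\pi/2 .$$
Paired flags have $\beta'=0$. Write $w=\beta-\beta'=x\pi/6$ and $N_F=\tan\beta-\tan\beta'$. The arcs $[\beta',\beta]$, oriented from $\beta'$ to $\beta$, define the profile $\eta_i$. Call a flag *ordinary* if it is paired and $x\le3/2$.

*Step 2: reflection.* Put $G=b^2-\eta$ and $\kappa=(1-d^2/d_0^2)_+$. Here $d_0^2=0.366$ for ordinary flags and $d_0^2=0.183/\sin w$ for the others. We claim that on a ray of the flag, at points of $\Pi$ beyond $V_i$,
$$\tau_j\le\tau(r^2+\eta+\kappa G),\tag{13}$$
where $V_j$ is the cell containing the point.

The mirror image of the flag in its side is a flag of the neighbouring cell. At depth $y$ beyond the side, the squared distance to the neighbouring centre is $r^2-4dy$. While the point is in the mirror flag, that centre sees it at an angle $\theta'\in[\theta,\beta]$ with
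$$\frac yd=\frac{\sin(\theta'-\theta)}{\sin(\theta'+\theta)}\ge(\theta'-\theta)\max\Big\{\frac1{2\beta},\frac{\sin w}w\Big\}.$$
Since $\eta_0'\le0.7311$, we get $(1-\kappa)(\eta(\theta')-\eta(\theta))\le4dy$. This proves (13) in the mirror flag.

The ray leaves that flag where $\theta'=\beta$, so from there on $(1-\kappa)G\le4dy$. The nearest centre is at squared distance at most $r^2-4dy$, and every profile is at most $b^2$. So (13) continues to hold.

*Step 3: the value of a flag.* The integral in the lemma is at least
$$\sum_i\int_{V_i}(\tau_i-\mu)-\sum_{i\ne j}\int_{V_j}(\tau_j-\tau_i)_+ .$$
Bound the second sum by (13), integrate along rays in the variable $z=r^2$, and use (4). The result is at least $\sum_Fv_F-0.16\pi n$, where
$$v_F=\frac12\int_{\beta'}^\beta\Big[\int_\eta^{\rho^2+\kappa G}\big(\tau(z+\eta)-\mu\big)dz-\kappa G(1.22-\mu)\Big]d\theta .$$

For $-0.01\le\delta\le0.103$, convexity gives $\int_\eta^{z_1}\tau(z+\eta)\,dz\ge(\eta-\delta)(z_1-\eta)-\delta^2$ for all $z_1$. Put
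$$\delta_F=\frac1{N_F}\int_{\beta'}^\beta\eta\sec^2\theta\,d\theta-\mu,\qquad P(\delta)=0.0537+0.2092\,\delta .$$
Using $\int(\eta-\mu)\eta\,d\theta=0$ and $\int G(1.22-\eta+\delta)\,d\theta\le wP(\delta)$, we obtain
$$v_F\ge\frac{d^2N_F}2(\delta_F-\delta)+\frac w2\big(\delta-\delta^2-\kappa P(\delta)\big).\tag{14}$$

*Step 4: two lower bounds for $\delta_F$.* First let $\beta'=0$. Then
$$\delta_F=b^2-\mu-\int_0^1\frac{\tan p\beta}{\tan\beta}\,d\eta_0(p).$$
All nonconstant coefficients of $\tan p\beta/\tan\beta$, as a series in $\beta^2$, are nonpositive. To see this, write $\beta\cot\beta=1-\sum_{j\ge1}b_j\beta^{2j}$ and $\tan\beta/\beta=\sum t_n\beta^{2n}$ with positive $b_j,t_n$, and use $t_n=\sum_{j\ge1}b_jt_{n-j}$.

So $\delta_F$ is convex in $x^2$. It vanishes at $x=1$, and therefore
$$\delta_F\ge g_*(x^2-1),\qquad g_*=a^2\operatorname{Cov}(\zeta^2,\zeta\arctan\zeta),\tag{15}$$
where $\zeta$ is uniform on $[0,1/\sqrt3]$. Two and three terms of the arctangent series give $0.0081\le g_*\le0.0083$. The bound (15) also holds for $\beta'>0$, because $\sec^2(\beta'+\theta)/\sec^2\theta$ increases in $\theta$.

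For the second bound put $1+s=\cos\beta'/\cos\beta$. In the variable $p$, the weight $\sec^2\theta\,d\theta/N_F$ has distribution function
$$\Big(1+(1+s)\frac{\sin(1-p)w}{\sin pw}\Big)^{-1}.$$
Replace the ratio of sines by $(1-p)/p$. For $p<1/2$, the resulting decrease at $p$ is at most the increase at $1-p$. As $\eta_0'$ is increasing, the integral against $d\eta_0$ does not decrease. This gives
$$\delta_F+\mu-1\ge s\int_0^1\frac{p(1-p)}{1+s(1-p)}\,d\eta_0(p).$$

The measure $p(1-p)\,d\eta_0$ has mass
$$\frac{72a^2}{\pi^2}\Big(\frac\pi{6\sqrt3}+\log\frac{\sqrt3}2\Big)-1\ \ge\ I:=0.04835 .$$
Its mean of $1-p$ is at most $0.4$, since $\eta_0'(p)/p$ increases. Put $y=s/(1+0.4s)$ and $D(y)=(1-0.4y)(1+0.6y)$. Jensen's inequality and the law of cosines give
$$\delta_F\ge1-\mu+Iy,\qquad N_F\sin w=\frac{y^2}{D(y)}+2-2\cos w.\tag{16}$$

*Step 5: estimates for flags.* Let $\ell=\pi g_*/6\in[0.00424,0.00435]$. Put $z_F=v_F-\ell(x-1)$ for paired flags and $z_F=v_F-\ell(x-2)$ for single flags. Let $g(x)=0.000125(x^3-1.5x)_+$. We claim that
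$$z_F\ge0.00207\,\xi(x)\ \text{ for ordinary flags},\qquad z_F\ge0.0015+g(x)\ \text{ for the others}.\tag{17}$$

Suppose that $\kappa=0$. Take $\delta=g_*(x^2-1)$ in (14). By (15),
$$v_F-\ell(x-1)\ge\frac{\pi g_*}{12}(x-1)^2\big[x+2-g_*x(x+1)^2\big].$$
This is at least $0.00207\,\xi(x)$ for $x\le3/2$, and at least $0.00195\,\xi(x)\ge0.0015+g(x)$ for $3/2\le x\le3$. Single flags have the extra term $\ell$. So (17) holds.

Suppose that $\kappa>0$ and the flag is ordinary. Take $\delta=0.103$, and use $\delta_F\ge1-\mu$ and $N_F\le4w/\pi$. The resulting bound in (14) is affine in $d^2$. It exceeds $0.00448x$ both at $d^2=0$ and at $d^2=0.366$. Hence $z_F\ge\ell\ge0.00207\,\xi(x)$.

Finally, suppose that $\kappa>0$ and the flag is not ordinary. Put $y_1=(\delta+\mu-1)/I$. By (16), the coefficient of $d^2$ in (14) is nonnegative provided that
$$(y_1-y)\Big(\frac{y^2}{D(y)}+2-2\cos w\Big)\le\frac{P(\delta)}{0.183\,I}\,w\sin^2w\qquad(0\le y\le y_1).\tag{18}$$
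In that case
$$v_F\ge\frac{\pi x}{12}\big(0.7908\,\delta-\delta^2-0.0537\big).\tag{19}$$
If (18) holds for some $w\le\pi/4$, it holds with the same $\delta$ for every larger $w<\pi/2$. This is because neither $w\sin^2w$ nor $w(1+\cos w)$ falls below its initial value. We consider three ranges of $x$.

* **$x\ge3/2$.** Take $\delta=0.103$, so that $y_1\le2.289$. At $w=\pi/4$ the right side of (18) exceeds $3.339$. Then (18) follows from
$$1.997+0.985y-2.652y^2+0.859y^3>0\qquad(y\ge0).$$
The minimum of this cubic is near $y=1.85$ and exceeds $0.17$. Now (19) gives $v_F\ge0.00448x$, so $z_F\ge0.0045\ge0.0015+g(x)$.

* **$x\le1.08$.** The flag is single. Take $\delta=0.0759x-0.0077$, so that $y_1\le3w$. With $y=tw$, it suffices to show that
$$(3-t)\big(1+t^2/D(y)\big)\le(5.88+3.42w)(1-w^2/3).$$
Note that $(3-t)(1+t^2)\le5.09$. For $w\le0.27$ we have $D\ge1$, and the right side is at least $5.88$. For $w\ge0.27$ the right side exceeds $6.6$, while the left side is at most $6.2$. Indeed, $D\ge0.825$ for $t\le2.4$, and $D\ge0.64$ for $2.4\le t\le3$. Now (19) gives
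$$z_F-0.0015\ge0.00698-0.01992x+0.016x^2-0.00152x^3 .$$
This polynomial is convex on the range. Its minimum is near $x=0.69$ and exceeds $0.0003$.

* **$1.08\le x\le3/2$.** The flag is single. Keep the $\delta$ used at $x=1.08$. Then (19) gives $v_F\ge-0.0002$, so $z_F\ge0.0019\ge0.0015+g(x)$.

This proves (17).

*Step 6: summation.* If $V_i$ has $n_i$ sides, then $\sum_{F\subset V_i}(v_F-z_F)=\ell(12-2n_i)$. By (F1), $\sum v_F\ge\sum z_F$. It remains to show that $\sum_{F\subset V_i}z_F\ge\Xi(\eta_i)$.

Suppose that all flags of $V_i$ are ordinary and $T\le0.8$. By convexity, $T\ge2n_i\,\xi(6/n_i)$, which exceeds $0.81$ unless $n_i=6$. So there are twelve alternating arcs, and (17) gives $\sum z_F\ge\Xi_1$.

In all other cases use $0.00207\,\xi(x)\ge0.0019\,\xi(x)+g(x)$ for $x\le3/2$. Together with (17), this gives $\sum z_F\ge0.0015+\sum g(x_j)\ge\Xi_2$. ∎

### 4.5 Proofs of the theorems

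**Proposition 1.** *Let $D_1,\dots,D_N$ be disjoint measurable subsets of a convex polygon $\Pi$ with at most six sides. Then*
$$\sum_iE(D_i)+\Lambda\Big|\Pi\setminus\bigcup_iD_i\Big|\ \ge\ \bar f\,|\Pi|-NC_*+\gamma\sum_i\Delta_\pi(D_i).$$

*Proof.* We first trim and dilate each set so that Lemma 5 applies. For $D=D_i$ consider
$$\Phi=\inf\Big\{t^{2+\alpha}E(g)+C_0t^{-2}-\Lambda\int g:\ t\ge1,\ 0\le g\le D\Big\}.$$

If $\Phi\ge C_0-C_*$, call $D$ *discarded*. Then $E(D)\ge\max(0,\Lambda|D|-C_*)$. Let $\phi^*=e(b)+1.22A\le\Lambda-0.003$ be the largest value of any cost. We obtain
$$E(D)\ge\phi^*|D|-C_*+\gamma.\tag{20}$$

Otherwise $\Phi<C_0-C_*<0$. Along a minimizing sequence $\int g$ stays away from zero, so $t$ stays bounded. By weak-$*$ compactness there is a minimizer $(t,g)$. Let $y$ be the centroid of $g$, and put $u(x)=g(y+x/t)$. Varying $t$ and decreasing $g$ give
$$E(u)\ge\frac{2C_0}{2+\alpha}\ \text{ (with equality if $t>1$)},\qquad2k*u\le\Lambda\ \text{ a.e. on }\{u>0\}.$$
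Also
$$E(u)+C_0-\Lambda\int u=t^2\Phi<t^2(C_0-C_*).\tag{21}$$
With (5), this yields $\Lambda\int u>E(u)+C_*\ge\pi(\Lambda-0.98)$. By Jensen's inequality, $k*u\ge k\int u$. So almost everywhere on $\{u>0\}$,
$$r^\alpha\le\frac{p^2}{p-0.156\alpha},\qquad p:=\frac{\alpha\Lambda}{2\pi}\ge1 .$$

To bound $p$, let $m_\alpha$ be the mean of $|x-v|^\alpha$ over $H$, where $v$ is a vertex. Then $p\le m_\alpha+0.0048\alpha$ and $m_2=b^2+\mu/2$. The divergence theorem and Cauchy–Schwarz on each side give
$$m_1\le\tfrac29b\big(\sqrt{11/6}+2\sqrt{10/3}\big)\le1.2232 .$$
Hölder's inequality now gives $p\le\bar p:=1.229\cdot1.403^\varepsilon$. Furthermore,
$$\bar p\,\big(1-\bar p/1.46^\alpha\big)\ge(1.229+0.416\varepsilon)(0.1582+0.0328\varepsilon)\ge0.156\alpha .$$
The bound on $r^\alpha$ increases with $p$, so $u$ is supported in $B_*$. By (21), $t\le C$.

Every cost is nondecreasing along rays, so $\int u\phi\ge t^2\int g(x)\phi(x-y)\,dx$. Apply Lemma 5 and compare $(t,g)$ with $(1,D)$. For every profile,
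$$E(D)+C_0+A\Xi-\int_D\phi(x-y)\,dx\ \ge\ 0.003\int(D-g)+\gamma t^{-2}\min_H\|u-H\|_{L^1}^2\ \ge\ \gamma\Delta_\pi(D).\tag{22}$$
The last step is clear if $t=1$. If $t>1$, then $E(u)\le E(H)-0.13\pi$ by (5), so $\|u-H\|_{L^1}\ge\gamma$.

Let $n$ sets be not discarded. If $n=0$, the proposition follows from (20). Otherwise their centres $y_i$ lie in the interior of $\Pi$. We may treat them as distinct. Indeed, moving a centre by $s$ changes the integral in (22) by at most $C|D\triangle(D+s)|$, uniformly in the profile, and this tends to zero with $s$.

Take the profiles of Lemma 6, and add (20) and (22) over all the sets. The left side of the proposition, minus the stability term, is at least
$$\int_\Pi e\big(\min_i|x-y_i|\big)\,dx+A\int_\Pi\min_i\tau_i-A\sum\Xi(\eta_i)-nC_0-(N-n)C_* .$$

The function $t\mapsto\int_{tH}(e-\bar e)$ is smallest at $t=1$, because its derivative has the sign of $t-1$. By (F2) and Lemma 6, the last display is at least
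$$\bar f|\Pi|+n\Big(\int_H(e-\bar e)-0.16\pi A\Big)-nC_0-(N-n)C_* .$$
By (4), the expression in parentheses equals $C_0-C_*$. This proves the proposition. ∎

*Proof of Theorem 1.* Scale so that $|\Pi|=N\pi$. Apply Proposition 1, using $\pi\bar f-C_*=E(H)$ and $\mathcal E_\alpha=\alpha E/2$. ∎

*Proof of Theorem 2.* We use the localization familiar from quantization theory (Graf and Luschgy, 2000). Divide $\mathcal D$ into $M^2$ equal squares $Q_m$, and let $c_m,h_m$ be the values of $c,h$ at their centres. Note that $c=(Zh)^{2+\alpha/2}$.

For the upper bound, fix $\delta>0$ and take $M$ large. Partition each $Q_m$ by a tiling with regular hexagons of area $(1+\delta)/(Nh_m)$. Only $O(\sqrt N)$ cells are cut by the boundaries, and for large $N$ there are at most $N$ strata. By (1) and local stationarity, $N^{1+\alpha/2}e^2$ is asymptotically at most
$$(1+\delta)^{2+\alpha/2}\,v_\alpha\sum_mc_mh_m^{-1-\alpha/2}|Q_m| .$$
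This tends to $v_\alpha Z^{2+\alpha/2}$ as $M\to\infty$ and $\delta\to0$.

For the lower bound, we may assume that $e^2\le CN^{-1-\alpha/2}$. Local stationarity, positivity and compactness give $d_X(s,t)\ge\gamma|s-t|^\alpha$ on $\mathcal D^2$. Hence $\sum\mathcal E_\alpha(D_i)\le CN^{-1-\alpha/2}$.

In each stratum of positive area choose $t_i$ with $|D_i|\int_{D_i}|t-t_i|^\alpha dt\le2\mathcal E_\alpha(D_i)$. Fix $L$. The area $a_i$ of the part of $D_i$ farther than $LN^{-1/2}$ from $t_i$ satisfies
$$a_i^2L^\alpha N^{-\alpha/2}\le2\mathcal E_\alpha(D_i).$$
By Cauchy–Schwarz, $\sum a_i\le CL^{-\alpha/2}$. Let $D_i'$ be the part of $D_i$ that lies within distance $LN^{-1/2}$ of $t_i$ and in the same square $Q_m$ as $t_i$. Assign null strata to any square. Then
$$\sum_i|D_i\setminus D_i'|\le CL^{-\alpha/2}+o(1).\tag{23}$$

Apply Proposition 1 in each $Q_m$, after dividing lengths by $s_m=(\pi Nh_m)^{-1/2}$. The factor $c_ms_m^{4+\alpha}=(Z/(\pi N))^{2+\alpha/2}$ is the same for all squares. So the terms with $C_*$ add up to a multiple of $N$, however the strata are distributed among the squares. We obtain
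$$\frac{N^{1+\alpha/2}e^2}{v_\alpha Z^{2+\alpha/2}}\ge(1-\delta_M)\Big(1-\delta_M-CL^{-\alpha/2}-o(1)+\frac\gamma N\sum_i\Delta_{1/(Nh_{m(i)})}(D_i')\Big),\tag{24}$$
where $Q_{m(i)}$ is the square of the $i$-th stratum and $\delta_M\to0$ as $M\to\infty$. Let $N\to\infty$, and then $L,M\to\infty$. ∎

*Proof of Theorem 3.* For an asymptotically optimal sequence, the left side of (24) tends to $1$. So the upper limit of the average deviation in (24) is arbitrarily small when $L$ and $M$ are large. By (23) and Markov's inequality, all but an arbitrarily small proportion of the strata differ from a regular hexagon of area $1/(Nh_{m(i)})$ by area at most $\delta/(2N)$. By the uniform continuity of $h$, rescaling this hexagon to area $1/(Nh(t_i))$ changes it by at most $\delta/(2N)$ when $M$ is large. ∎

## References

Abramowicz, K., Seleznjev, O. (2011). Stratified Monte Carlo quadrature for continuous random fields. arXiv:1104.4920.

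Bogosel, B., Bucur, D., Fragalà, I. (2024). The nonlocal isoperimetric problem for polygons: Hardy–Littlewood and Riesz inequalities. *Math. Ann.* 389, 1835–1882.

Bourne, D.P., Cristoferi, R. (2021). Asymptotic optimality of the triangular lattice for a class of optimal location problems. *Comm. Math. Phys.* 387; arXiv:2012.12129.

Bourne, D.P., Peletier, M.A., Theil, F. (2014). Optimality of the triangular lattice for a particle system with Wasserstein interaction. *Comm. Math. Phys.* 329; arXiv:1212.6973.

Bucur, D., Fragalà, I., Velichkov, B., Verzini, G. (2018). On the honeycomb conjecture for a class of minimal convex partitions. *Trans. Amer. Math. Soc.* 370; arXiv:1703.05383.

Cesaroni, A., Fragalà, I., Novaga, M. (2023). Lattice tilings minimizing nonlocal perimeters. arXiv:2310.01054.

Cesaroni, A., Fragalà, I., Novaga, M. (2025). A note on the honeycomb optimality among periodic convex tilings. arXiv:2507.01566.

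Dalenius, T., Hájek, J., Zubrzycki, S. (1961). On plane sampling and related geometrical problems. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1, 125–150.

Fejes Tóth, L. (1972). *Lagerungen in der Ebene, auf der Kugel und im Raum*, 2nd ed. Springer.

Graf, S., Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Gruber, P.M. (2001). Optimal configurations of finite sets in Riemannian 2-manifolds. *Geom. Dedicata* 84, 271–320.

Haber, S. (1966). A modified Monte-Carlo quadrature. *Math. Comp.* 20, 361–368.

Hales, T.C. (2001). The honeycomb conjecture. *Discrete Comput. Geom.* 25, 1–22.

Kiderlen, M., Pausinger, F. (2021). Discrepancy of stratified samples from partitions of the unit cube. *Monatsh. Math.* 195; arXiv:2008.12026.

Matérn, B. (1960). Spatial variation. *Medd. Statens Skogsforskningsinstitut* 49(5).

Schoenberg, I.J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 522–536.

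Yafaev, D. (1999). Sharp constants in the Hardy–Rellich inequalities. *J. Funct. Anal.* 168, 121–144.

Zhang, Y. (2026). The honeycomb conjecture for minimax spectral partitions. arXiv:2612.25114.
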